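\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calNdisc}[1]{\mathcal{N}_{#1\bbZ}}
\newcommand{\littleo}{\mathsf{o}}
\newcommand{\bigO}{\mathsf{O}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dmin}{\mathsf{d}_{\min}}
\newcommand{\dist}{\mathsf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the High-SNR Optimality of the Discrete Gaussian under Power and Entropy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the scalar Gaussian channel with fixed constraints on input power and input entropy, Girish, Shamai and Telatar showed that a discrete Gaussian input is optimal as the signal-to-noise ratio (SNR) grows, and that the capacity approaches the entropy bound exponentially fast. We give a short, self-contained proof of their theorem from two elementary inequalities, with an explicit bound valid at every SNR. The same two inequalities show that their exponent is exact for the capacity itself, and that the finite-SNR optimal inputs converge weakly to the discrete Gaussian, as they conjectured.
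\end{abstract}

\section{Introduction}

Let a real input $X$ be observed as $Y=X+Z$, where the noise $Z\sim\calN(0,1/\snr)$ is independent of $X$. Fix $0<h<\infty$, and call $X$ \emph{admissible} if $\bbE[X^2]\le 1$ and $H(X)\le h$; such an input is discrete. The entropy-constrained capacity, introduced by Girish, Shamai and Telatar \cite{GST25} to describe a transmitter fed through a link of limited rate, is
\begin{equation*}
C_H(h,\snr)=\sup_{X\text{ admissible}} I(X;Y).
\end{equation*}
It never exceeds $h$. The main theorem of \cite{GST26} says that one discrete Gaussian, with a spacing $\dist_h$ determined by $h$, is at least as good as any other fixed admissible input once $\snr$ is large, and that $h-C_H(h,\snr)=\bigO(\exp(-\snr\,\dist_h^2/8))$.

In this paper, we derive that theorem from two short lemmas. The first bounds $H(X\mid Y)$ on both sides by bounding its integrand pointwise. The second bounds the entropy of a variable with separated atoms in terms of its variance, and the discrete Gaussian appears as the case of equality. Neither lemma involves a limit, so both also apply to inputs that vary with $\snr$. In a separate subsection, which the main proof does not need, we use this to settle the weak convergence conjecture of \cite{GST26}.

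\subsection{Prior work}

The only earlier proof that we know is the one in \cite{GST26}, and we keep its plan of ranking inputs by their minimum distance. For finite constellations, the role of the minimum distance was made precise by Alvarado et al.\ \cite{ABAK14}. To treat infinite constellations, \cite{GST26} expands the differential entropy of $Y$ over nearest-neighbor cells and evaluates truncated Gaussian moments until the leading terms cancel. To maximize the minimum distance, it passes through several equivalent optimization problems, applies Lagrange multipliers on each shifted lattice, narrows the shifts down to two, and compares these by a lemma on tangents to convex functions. Lemma~\ref{lem: cond} replaces the first computation, and the single chain \eqref{eqn: chain} replaces the second.

Our tools are classical. Bhattacharyya coefficients are used to bound conditional entropy in polar coding \cite{Ari10} and for mixtures \cite{KT17}, and our lower bound is a form of the comparison between conditional entropy and error probability \cite{HR70}. That Gaussian weights maximize entropy at a given power on a \emph{fixed} constellation underlies probabilistic shaping \cite{KP93}; see also \cite{AA19}. That a shift can only decrease the Gaussian mass of $\bbZ$ is a well-known consequence of Poisson summation \cite[Lemma~6]{CKS20}. This fact is used in \cite{GST26} for the shift $\frac12$, and the idea of closing the gaps between atoms is also taken from there.

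\subsection{Notation}

We follow the notation of \cite{GST26}. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. A discrete $X$ has mass $p_x>0$ at each of its atoms $x$, and $\dmin(X)$ is the infimum of the distances between distinct atoms. The standard Gaussian tail is $Q$; recall that $\log Q(z)=-(1+\littleo(1))z^2/2$ as $z\to\infty$. Unless stated otherwise, $\bigO(\cdot)$ and $\littleo(\cdot)$ refer to $\snr\to\infty$ with $h$ fixed.

\section{Main results}

For $\beta,\lambda>0$, put $L(\lambda)=\log\sum_{n\in\bbZ}e^{-\lambda n^2}$. The \emph{discrete Gaussian} $\calNdisc{\beta}(\lambda)$ gives mass $\exp(-L(\lambda)-\lambda n^2)$ to the point $\beta n$, for each $n\in\bbZ$. An admissible $X^*$ is \emph{optimal as $\snr\to\infty$} if every admissible $X$ satisfies $I(X^*;X^*+Z)\ge I(X;X+Z)$ for all $\snr$ above a threshold, which may depend on $X$.

\begin{theorem}[High-SNR optimality of the discrete Gaussian]\label{thm: main}
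Let $0<h<\infty$. The equation $L(\lambda)-\lambda L'(\lambda)=h$ has a unique solution $\lambda_h>0$. With $\dist_h=1/\sqrt{-L'(\lambda_h)}$, the distribution $\calNdisc{\dist_h}(\lambda_h)$ is the unique one that is optimal as $\snr\to\infty$. Moreover, for every $\snr>0$,
\begin{equation}\label{eqn: gap}
0\le h-C_H(h,\snr)\le K_h\exp\left(-\snr\tfrac{\dist_h^2}{8}\right),
\qquad K_h=e^{2L(\lambda_h/2)-L(\lambda_h)}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Sections~\ref{sec: cond} and~\ref{sec: sep}.
\end{proof}

This is \cite[Theorem~1]{GST26}, with the constant in its $\bigO(\cdot)$ term made explicit. (The estimate derived there has a prefactor of order $\sqrt{\snr}$ in place of $K_h$.) Since the theorem compares fixed inputs, it leaves open whether inputs tuned to $\snr$ could reach a better exponent. They cannot.

\begin{theorem}[Exact exponent and weak convergence]\label{thm: conv}
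Let $0<h<\infty$. Then
\begin{equation}\label{eqn: exact}
\lim_{\snr\to\infty}-\frac1{\snr}\log\big(h-C_H(h,\snr)\big)=\frac{\dist_h^2}{8}.
\end{equation}
Further, any family of admissible inputs $X_\snr$ with
\begin{equation}\label{eqn: near}
h-I(X_\snr;X_\snr+Z)\le\exp\left(-\snr\tfrac{\dist_h^2}{8}+\littleo(\snr)\right)
\end{equation}
converges in distribution to $\calNdisc{\dist_h}(\lambda_h)$ as $\snr\to\infty$. By \eqref{eqn: gap}, this includes any family of inputs attaining $C_H(h,\snr)$.
\end{theorem}
\begin{proof}
Given in Section~\ref{sec: conv}.
\end{proof}

\section{Technical details}

Section~\ref{sec: cond} shows that a single pair of close atoms keeps $H(X\mid Y)$ from decaying quickly, and gives an upper bound that applies to the discrete Gaussian. Section~\ref{sec: sep} shows that every other admissible input of entropy $h$ has a pair closer than $\dist_h$, which proves Theorem~\ref{thm: main}. Section~\ref{sec: conv} turns to Theorem~\ref{thm: conv}.

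\subsection{Conditional entropy and pairs of atoms}\label{sec: cond}

\begin{lemma}[Pairwise bounds on conditional entropy]\label{lem: cond}
Let $a\ne b$ be atoms of a discrete $X$. For every $\snr>0$,
\begin{equation*}
\min\{p_a,p_b\}\,Q\left(\tfrac{|a-b|}{2}\sqrt{\snr}\right)\le H(X\mid Y)\le\Big(\sum_x\sqrt{p_x}\Big)^2\exp\left(-\snr\tfrac{\dmin(X)^2}{8}\right).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $Z$, and let $u_x=u_x(y)=p_x\varphi(y-x)$. Then $H(X\mid Y)$ is the integral over $y\in\bbR$ of the middle expression in
\begin{equation*}
(\log 2)\min\{u_a,u_b\}\;\le\;\sum_x u_x\log\Big(1+\sum_{x'\ne x}\frac{u_{x'}}{u_x}\Big)\;\le\;\sum_x\sum_{x'\ne x}\sqrt{u_xu_{x'}}.
\end{equation*}
For the left inequality, keep only the term $x\in\{a,b\}$ with the smaller $u_x$. For the right one, use $\log(1+t)\le\sqrt t$ (compare derivatives) and the subadditivity of the square root. Now integrate. On the left, $\min\{\varphi(y-a),\varphi(y-b)\}$ has integral $2Q(\frac{|a-b|}{2}\sqrt{\snr})$, and $2\log2>1$. On the right,
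\begin{equation*}
\sqrt{u_xu_{x'}}=\sqrt{p_xp_{x'}}\,\exp\left(-\snr\tfrac{(x-x')^2}{8}\right)\varphi\left(y-\tfrac{x+x'}{2}\right),
\end{equation*}
where $|x-x'|\ge\dmin(X)$ and the last factor has integral $1$.
\end{proof}

The sum $\sum_x\sqrt{p_x}$ can diverge even when $H(X)$ is finite. This does no harm, because we need the upper bound only for the discrete Gaussian.

\subsection{Entropy of separated atoms}\label{sec: sep}

\begin{lemma}[Entropy, variance and minimum distance]\label{lem: sep}
Let $\lambda,\delta>0$, and let $X$ be discrete, with finite entropy, finite variance and $\dmin(X)\ge\delta$. Then
\begin{equation*}
H(X)\le L(\lambda)+\lambda\,\var(X)/\delta^2,
\end{equation*}
with equality only if $X$ is a translate of $\calNdisc{\delta}(\lambda)$.
\end{lemma}
\begin{proof}
A bounded interval contains finitely many atoms, so we can label the atoms from left to right by consecutive integers. Let $N$ be the label of $X$, and let $(X',N')$ be an independent copy of $(X,N)$. Since $|N-N'|\le|X-X'|/\delta$,
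\begin{equation}\label{eqn: var}
\var(N)=\tfrac12\bbE[(N-N')^2]\le\tfrac1{2\delta^2}\bbE[(X-X')^2]=\var(X)/\delta^2.
\end{equation}
Shift the labels by an integer so that $m=\bbE[N]\in[-\frac12,\frac12]$. Let $q_m(n)=e^{-\lambda(n-m)^2}/\theta(m)$ for $n\in\bbZ$, where the normalizing constant is, by Poisson summation,
\begin{equation*}
\theta(m)=\sum_{n\in\bbZ}e^{-\lambda(n-m)^2}=\sqrt{\tfrac{\pi}{\lambda}}\sum_{k\in\bbZ}e^{-\pi^2k^2/\lambda}\cos(2\pi km).
\end{equation*}
The cosine series shows that $\theta(m)\le\theta(0)=e^{L(\lambda)}$, with equality only for $m=0$. Therefore
\begin{equation}\label{eqn: chain}
H(X)\overset{\text{(a)}}{\le}\log\theta(m)+\lambda\,\var(N)\overset{\text{(b)}}{\le}L(\lambda)+\lambda\,\var(N)\overset{\text{(c)}}{\le}L(\lambda)+\lambda\,\var(X)/\delta^2.
\end{equation}
Here (a) holds because $H(X)=H(N)$, so that its two sides differ by $D(\mathsf P_N\|q_m)\ge0$, and (c) is \eqref{eqn: var}. If equality holds throughout, then (b) gives $m=0$, (a) gives $N\sim q_0=\calNdisc{}(\lambda)$, and (c) forces consecutive atoms to be exactly $\delta$ apart.
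\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
\emph{The parameters.} For $N\sim\calNdisc{}(\lambda)$, termwise differentiation gives $\bbE[N^2]=-L'(\lambda)$ and $\var(N^2)=L''(\lambda)$. Hence $H(N)=L(\lambda)-\lambda L'(\lambda)$, and this function has derivative $-\lambda L''(\lambda)<0$. It tends to $\infty$ as $\lambda\to0$, being at least $L(\lambda)$, and to $0$ as $\lambda\to\infty$, where $L$ and $L'$ decay exponentially. So $\lambda_h$ exists and is unique. The input $X^*\sim\calNdisc{\dist_h}(\lambda_h)$ has mean $0$, variance $1$ and entropy
\begin{equation}\label{eqn: h}
h=L(\lambda_h)+\lambda_h/\dist_h^2.
\end{equation}

\emph{The gap.} The masses of $X^*$ satisfy $(\sum_x\sqrt{p_x})^2=K_h$, so Lemma~\ref{lem: cond} gives
\begin{equation}\label{eqn: star}
h-I(X^*;X^*+Z)=H(X^*\mid X^*+Z)\le K_h\exp\left(-\snr\tfrac{\dist_h^2}{8}\right).
\end{equation}
As $X^*$ is admissible, \eqref{eqn: gap} follows.

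\emph{Optimality and uniqueness.} Let $X$ be admissible, with a distribution different from that of $X^*$. It suffices to show that $h-I(X;Y)$ strictly exceeds the right side of \eqref{eqn: star} for all large $\snr$. If $H(X)<h$, this holds because $h-I(X;Y)\ge h-H(X)>0$. So let $H(X)=h$. If we had $\dmin(X)\ge\dist_h$, then Lemma~\ref{lem: sep} and \eqref{eqn: h} would give
\begin{equation*}
h=H(X)\le L(\lambda_h)+\lambda_h\var(X)/\dist_h^2\le h.
\end{equation*}
Then $X$ would be a translate of $X^*$, and $\bbE[X^2]\le1$ would force the translation to be zero, which we have excluded. Hence $X$ has atoms $a\ne b$ with $|a-b|<\dist_h$. By Lemma~\ref{lem: cond},
\begin{equation*}
h-I(X;Y)=H(X\mid Y)\ge\exp\left(-\snr\tfrac{(a-b)^2}{8}+\littleo(\snr)\right),
\end{equation*}
and this eventually exceeds the right side of \eqref{eqn: star}.
\end{proof}

\subsection{Inputs that depend on the SNR}\label{sec: conv}

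As observed in \cite[Section~4]{GST26}, the minimum distance of an input that varies with $\snr$ may be attained by atoms too light to matter. We therefore discard the light atoms before applying Lemma~\ref{lem: sep}.

\begin{proof}[Proof of Theorem~\ref{thm: conv}]
Let $X=X_\snr$ be admissible and satisfy \eqref{eqn: near}, and let $\snr$ be large.

\emph{Discarding light atoms.} Call an atom \emph{light} if its mass is below $e^{-\sqrt{\snr}}$. Let $B$ be the indicator that $X$ is light, and let $\epsilon=\bbE[B]$. Since $H(X)\ge\epsilon\sqrt{\snr}$, we have $\epsilon\le h/\sqrt{\snr}$. Let $\tilde X$ have the distribution of $X$ given $B=0$. Given $B=1$, the input has power at most $1/\epsilon$, so the capacity formula for the Gaussian channel yields
\begin{equation*}
I(X;Y)\le H(B)+I(X;Y\mid B)\le H(B)+H(\tilde X)+\tfrac\epsilon2\log\left(1+\tfrac{\snr}{\epsilon}\right)=H(\tilde X)+\littleo(1),
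\end{equation*}
where the logarithmic term is absent if $\epsilon=0$. Thus $H(\tilde X)\ge h-\littleo(1)$, while $\bbE[\tilde X^2]\le1/(1-\epsilon)=1+\littleo(1)$.

\emph{The exponent.} The variable $\tilde X$ has finitely many atoms, and at least two. So $\delta=\dmin(\tilde X)$ is the distance between two atoms of $X$ that are not light, and Lemma~\ref{lem: cond} gives
\begin{equation}\label{eqn: heavy}
h-I(X;Y)\ge H(X\mid Y)\ge e^{-\sqrt{\snr}}\,Q\left(\tfrac\delta2\sqrt{\snr}\right).
\end{equation}
Comparing with \eqref{eqn: near}, we get $\liminf\delta\ge\dist_h$. By Lemma~\ref{lem: sep} and \eqref{eqn: h}, it follows that
\begin{equation}\label{eqn: squeeze}
h-\littleo(1)\le H(\tilde X)\le L(\lambda_h)+\lambda_h\var(\tilde X)/\delta^2\le h+\littleo(1).
\end{equation}
Hence $\var(\tilde X)/\delta^2\to1/\dist_h^2$. Together with $\bbE[\tilde X^2]\le1+\littleo(1)$ and $\liminf\delta\ge\dist_h$, this forces $\delta\to\dist_h$, $\var(\tilde X)\to1$ and $\bbE[\tilde X]\to0$. Now \eqref{eqn: heavy} reads $h-I(X;Y)\ge\exp(-\snr\,\dist_h^2/8+\littleo(\snr))$. Apply this to admissible inputs with $I(X;Y)\ge C_H(h,\snr)-e^{-\snr^2}$, which satisfy \eqref{eqn: near} by \eqref{eqn: gap}. The term $e^{-\snr^2}$ is negligible, so the same lower bound holds for $h-C_H(h,\snr)$. With \eqref{eqn: gap}, this proves \eqref{eqn: exact}.

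\emph{Weak convergence.} Return to any admissible family satisfying \eqref{eqn: near}, and consider \eqref{eqn: chain} for $\tilde X$, with $\lambda=\lambda_h$ and label $N$ of mean $m$. By \eqref{eqn: squeeze}, the slack in each of (a), (b) and (c) tends to $0$. From (b) we get $m\to0$, since $\theta$ is continuous and $0$ is its only maximizer in $[-\frac12,\frac12]$. From (a) and Pinsker's inequality we then get $\mathsf P_N(n)\to q_0(n)$ for every $n$, so $\delta N$ converges in distribution to $\calNdisc{\dist_h}(\lambda_h)$.

For (c), take an independent copy $(\tilde X',N')$. The differences $s=(\tilde X-\tilde X')/\delta$ and $t=N-N'$ have the same sign and $|s|\ge|t|$, so $(s-t)^2\le s^2-t^2$. Taking expectations,
\begin{equation*}
\var(\tilde X/\delta-N)\le\var(\tilde X)/\delta^2-\var(N)\to0.
\end{equation*}
The mean $\bbE[\tilde X]/\delta-m$ also tends to $0$, so $\tilde X-\delta N\to0$ in mean square. Thus $\tilde X$ converges in distribution to $\calNdisc{\dist_h}(\lambda_h)$. So does $X$, whose total variation distance from $\tilde X$ is $\epsilon\to0$.
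\end{proof}

\section{Discussion and conclusion}

Two observations account for the brevity of the proof. First, an upper bound on $H(X\mid Y)$ is needed only for the winning input, whose tails are light enough for a Bhattacharyya bound. Second, all competitors can be tested with the same multiplier $\lambda_h$. Their masses, offset and spacings are then handled by steps (a), (b) and (c) of \eqref{eqn: chain}, and no optimization problem has to be solved.

Theorem~\ref{thm: conv} identifies the weak limit of the finite-SNR optimal inputs, but its proof gives no control over the spacing of their light atoms. In particular, we do not show that their minimum distance tends to $\dist_h$. We also leave open the subexponential factor in $h-C_H(h,\snr)$.

\end{document}
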